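# Stochastic Stability of Max-Product and Max-Plus Systems with Markovian Jumps: Optimal Number of Lyapunov Steps and Undecidability in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Max-Product system with Markovian jumps is known to be mean norm exponentially stable if and only if it has a max-linear $k$-step Lyapunov function for some $k$. We determine how large $k$ has to be. For a system of dimension $n$ whose mean norm decays at rate $\rho\in(0,1)$, $\lfloor \ln n/|\ln\rho|\rfloor+1$ steps suffice. For $n\ge2$ and $n^{-1/2}\le\rho<1$, some systems need exactly that many. No bound computable from the system data exists: stability is undecidable for rational systems of dimension three, even when the Markov chain and all but one of the matrices are fixed. The same holds for the negativity of the Lyapunov exponent of a Max-Plus system. In a larger fixed dimension, both problems are undecidable for two matrices selected by a fair coin. In dimension two, with rational data, the Max-Plus problem is decidable for irreducible chains. The Max-Product problem is decidable there when the nonzero entries are integer powers of a common base, up to one scalar factor per matrix.

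## 1. Introduction

Max-Plus systems describe the timing of synchronized events in production lines, transportation networks and queues (Baccelli et al., 1992). Random orders or failures can be modeled by letting a Markov chain select the system matrix. Exponentiating the state then gives a Max-Product system, whose stochastic stability guarantees a bound on the cycle time.

Kordonis, Maragos and Papavassilopoulos (2017, Proposition 4 and Corollary 3) characterized the mean norm exponential stability of these Max-Product systems. Stability holds exactly when, for some $k$, a mode-dependent weighted maximum norm contracts in expectation over $k$ steps. Their result does not say which $k$ to try, and no conclusion can be drawn when the test fails. It also leaves open whether there is a finite criterion, such as the eigenvalue test for the mean square stability of Markovian jump linear systems (Costa et al., 2005).

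In this work, the characterization is first made quantitative. The best $k$-step contraction factor lies between $\rho^k$ and $n\rho^k$, where $n$ is the dimension and $\rho$ is the growth rate of the mean norm (Proposition 1). This gives an explicit number of steps, as well as certificates of instability. The factor $n$ is optimal for every $k\ge2$, and the number of steps is optimal for $n^{-1/2}\le\rho<1$ (Proposition 2).

We then show that no algorithm separates $\rho<1$ from $\rho=1$ for rational systems of dimension three (Proposition 3). Thus the search over $k$ cannot be replaced by any terminating test. The construction carries over to the Lyapunov exponent of Max-Plus systems (Proposition 4) and, in a larger fixed dimension, to independent switching (Corollary 3). Finally, dimension two is shown to be decidable for rational Max-Plus systems with an irreducible chain, and for the corresponding class of Max-Product systems (Proposition 5).

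These results relate to the literature on computing Max-Plus growth rates. Baccelli and Hong (2000) give series expansions of the Lyapunov exponent under structural assumptions, and Blondel et al. (2000) prove that approximating it is NP-hard. Daviaud et al. (2017) prove undecidability, in dimension 554, for the smallest growth rate over all switching sequences. The closest probabilistic work is that of Michaliszyn and Otop (2018). They show that exact expected values of nondeterministic weighted automata on random words are uncomputable in general, and they give approximation algorithms. We know of no earlier undecidability result for the mean norm stability of Max-Product systems, or for comparing a Max-Plus Lyapunov exponent with a rational number in a fixed dimension.

Another related class of models is that of constrained random walks. Gamarnik (2002) runs a counter machine for a geometric time, so that a stationary probability has a known value unless the machine halts. We borrow this scheme. However, his transition probabilities depend on which counters are zero, whereas here the Markov chain cannot observe the state. The main step of our reduction is to obtain the zero tests from cancellations in an expectation. It uses the projection associated with a one-sided inverse (Jacobson, 1950), together with a variant of Turakainen's (1969) representation of signed weights by perturbed uniform probabilities.

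The techniques of Section 2 come from the analysis of ordinary switched linear systems. Norms adapted to the mean growth rate appear in Protasov (1997) and Ogura and Martin (2014). Approximating an adapted norm by a simpler one, at the cost of a dimensional factor, is the method of Blondel et al. (2005). For bounds on the linear counterpart of $\rho$, see Jungers and Protasov (2011) and Ogura et al. (2016).

### 1.1 Background

The Max-Product multiplication of matrices over $\mathbb R_+=[0,\infty)$ and the Max-Plus multiplication of matrices over $\mathbb R\cup\{-\infty\}$ are
$$(A\boxtimes A')_{ab}=\max_c A_{ac}A'_{cb},\qquad (B\boxplus B')_{ab}=\max_c\,(B_{ac}+B'_{cb}).$$
For $t>1$, the entrywise exponential $B\mapsto t^B$, with $t^{-\infty}=0$, turns $\boxplus$ into $\boxtimes$.

A *two-counter machine* is a finite directed graph whose edges are triples (vertex, instruction, vertex). The instructions act on a vector $v\in\mathbb N^2$, where $\mathbb N=\{0,1,\dots\}$. For $j=1,2$:

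- $\mathrm{inc}_j$ adds one to $v_j$;
- $\mathrm{dec}_j$ subtracts one from $v_j$, and is executable only if $v_j>0$;
- $\mathrm{zero}_j$ changes nothing, and is executable only if $v_j=0$.

A *run* is a path that is executable from the given initial counters. A set is *$\Sigma_1$-complete* if it is recursively enumerable and every recursively enumerable set many-one reduces to it. Such a set is undecidable.

Two classical facts will be used.

**(F1)** (Minsky, 1967, Chapter 14.) There is a two-counter machine, with a start vertex and a halting vertex without outgoing edges, for which the following set is $\Sigma_1$-complete:
$$\mathcal H=\{m\in\mathbb N:\text{a run from the start vertex with counters }(m,0)\text{ reaches the halting vertex}\}.$$

**(F2)** (Tarski, 1951.) The truth of first-order sentences over the ordered field of real numbers, with rational coefficients, is decidable.

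### 1.2 Notation

Vector inequalities and the maximum $\vee$ are entrywise. For a nonnegative vector or matrix, $\|\cdot\|$ is the largest entry. For a Max-Plus vector or matrix $B$, the largest entry is written $\max B$. The coordinate vectors are $e_b$, the vector of ones is $\mathbf 1$, and $p^{-1}$ is the entrywise inverse of a positive vector $p$. Probability and expectation given the initial mode $y_0=i$ are denoted by $P_i$ and $E_i$.

### 1.3 Problem Formulation

Let $y_k$ be a Markov chain on the set of modes $\{1,\dots,M\}$, with transition probabilities $c_{ij}$. We consider the Max-Product system
$$x_{k+1}=A(y_k)\boxtimes x_k,\qquad x_0\in\mathbb R_+^n,\tag{1}$$
and the Max-Plus system
$$x_{k+1}=B(y_k)\boxplus x_k,\qquad x_0\in\mathbb R^n.\tag{2}$$
A system is *rational* if its transition probabilities and finite matrix entries are rational.

**Definition 1.** System (1) is *mean norm exponentially stable* if there are $a>1$ and $L>0$ such that $E_i\|x_k\|\le La^{-k}\|x_0\|$ for all $i$, $x_0$ and $k$.

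Put $\Phi_0=I$, $\Phi_k=A(y_{k-1})\boxtimes\dots\boxtimes A(y_0)$ and $u_k=\max_iE_i\|\Phi_k\|$. The Markov property gives $u_{k+l}\le u_ku_l$. Hence the *rate*
$$\rho=\lim_{k\to\infty}u_k^{1/k}=\inf_{k\ge1}u_k^{1/k}$$
exists. Since $\|\Phi_k\boxtimes\mathbf 1\|=\|\Phi_k\|$, stability is equivalent to each of the following conditions: $\rho<1$; $u_k<1$ for some $k$; $\sum_ku_k<\infty$.

For a family $p=(p(1),\dots,p(M))$ of positive vectors, define
$$V_p(x,i)=p(i)^T\boxtimes x,\qquad 
\delta_k(p)=\max_iE_i\big[p(y_k)^T\boxtimes\Phi_k\boxtimes p(i)^{-1}\big].$$
As in Kordonis et al. (2017, Lemma 2), $\delta_k(p)$ is the least $\delta$ such that
$$E_i[V_p(x_k,y_k)]\le\delta\, V_p(x_0,i)\quad\text{for all }x_0,\ i.\tag{3}$$
Indeed, $x\le V_p(x,i)\,p(i)^{-1}$, with equality at $x=p(i)^{-1}$.

**Definition 2.** The *optimal $k$-step factor* is $\delta_k=\inf_p\delta_k(p)$. The *required number of steps* is $k^*=\inf\{k\ge1:\delta_k<1\}$.

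In this notation, the criterion of Kordonis et al. (2017) states that $\rho<1$ if and only if $k^*<\infty$.

For system (2) the chain is always assumed irreducible. Put $\Psi_k=B(y_{k-1})\boxplus\dots\boxplus B(y_0)$. By the subadditive ergodic theorem (Kingman, 1973; Cohen, 1988), there is a constant $\ell\in[-\infty,\infty)$, the *Lyapunov exponent*, such that $k^{-1}\max\Psi_k\to\ell$ almost surely under every $P_i$.

## 2. $k$-Step Lyapunov Functions

The following proposition shows that max-linear Lyapunov functions lose at most a factor $n$. This factor does not depend on the number of steps, the chain or the matrices.

**Proposition 1.** *For every system (1) and every $r>\rho$, there is a family $p$ such that*
$$E_i[V_p(x_k,y_k)]\le n\,r^k\,V_p(x_0,i)\quad\text{for all }k,\ x_0,\ i.\tag{4}$$
*Moreover, for every $k\ge1$,*
$$\rho^k\le\delta_k\le n\rho^k.\tag{5}$$

*Proof:* Define
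$$N(x,i)=\sum_{l=0}^\infty r^{-l}E_i\|\Phi_l\boxtimes x\|.$$
The series converges because $r>\rho$. The function $N(\cdot,i)$ is nondecreasing and 1-homogeneous. It also satisfies $N(x,i)\ge\|x\|$ and $N(x\vee x',i)\le N(x,i)+N(x',i)$. By the Markov property,
$$E_i[N(x_k,y_k)]=\sum_{l=0}^\infty r^{-l}E_i\|\Phi_{k+l}\boxtimes x_0\|\le r^kN(x_0,i).$$
Choose $p_b(i)=N(e_b,i)\ge1$. Writing $x=\bigvee_bx_be_b$ gives
$$V_p(x,i)\le N(x,i)\le\sum_{b=1}^np_b(i)x_b\le nV_p(x,i).$$
The last two displays prove (4). Letting $r\downarrow\rho$ gives the upper bound in (5).

For an arbitrary $p$, iteration of (3) gives
$$\delta_{jk}(p)\le\delta_k(p)^j.\tag{6}$$
Let $p_{\min}$ and $p_{\max}$ be the smallest and largest entries in the family. Then $u_{jk}\le(p_{\max}/p_{\min})\,\delta_k(p)^j$. Taking $j$-th roots and letting $j\to\infty$ yields $\rho^k\le\delta_k(p)$. $\square$

For positive $\rho\ne1$, let
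$$K(n,\rho)=\left\lfloor\frac{\ln n}{|\ln\rho|}\right\rfloor+1.$$

**Corollary 1.**

*(i) If $0<\rho<1$, then $k^*\le K(n,\rho)$, and a single family $p$ satisfies $\delta_k(p)<1$ for all $k\ge K(n,\rho)$. If $\rho=0$, then $k^*=1$.*

*(ii) We have $\rho>1$ if and only if $\delta_k>n$ for some $k$. In that case $\delta_k>n$ for all $k\ge K(n,\rho)$.*

*Proof:* If $0<\rho<1$, then $n\rho^K<1$ for $K=K(n,\rho)$. Apply (4) with an $r\in(\rho,1)$ such that $nr^K<1$. The other statements follow from (5). $\square$

**Remark 1.** The function $\delta_k(p)$ is convex in the logarithms of the entries of $p$. Thus a convex program encloses $\rho$ in the interval $[(\delta_k/n)^{1/k},\delta_k^{1/k}]$. The results also cover $E\|x_k\|^q$ for any $q>0$, since entrywise $q$-th powers commute with $\boxtimes$.

We next show that these bounds are attained.

**Proposition 2.** *Let $n\ge2$.*

*(i) For every $\rho>0$ and every integer $\bar L\ge2$, there is a system (1) with diagonal matrices and rate $\rho$ such that $\delta_k=n\rho^k$ for $2\le k\le\bar L$.*

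*(ii) For every $\rho\in[n^{-1/2},1)$, there is a system (1) with rate $\rho$ and $k^*=K(n,\rho)$. If $\ln n/|\ln\rho|$ is not an integer, its chain can be taken irreducible.*

*Proof:* For each $L=2,\dots,\bar L$, form a loop with positions $0,\dots,L-1$. Position $1$ consists of $n$ modes, labeled $a=1,\dots,n$. Every other position is a single mode. The chain advances one position per step, and chooses the label uniformly on entering position $1$. From position $L-1$ it returns to position $0$ of the same loop with probability $1-\varepsilon$. Otherwise it moves to position $0$ of a uniformly chosen loop. A mode with label $a$ has matrix $n\rho\,e_ae_a^T$, and all other modes have matrix $\rho I$.

Condition on the sequence of loops and positions, and suppose that $j$ of the modes $y_0,\dots,y_{k-1}$ are labeled. If $j=0$, then $\|\Phi_k\|=\rho^k$. If $j\ge1$, the labels all agree with probability $n^{1-j}$. In that case $\|\Phi_k\|=n^j\rho^k$, and otherwise $\Phi_k=0$. Hence $\rho^k\le u_k\le n\rho^k$, and the rate is $\rho$.

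Let $i$ be position $0$ of loop $L$. Under $P_i$ we have $\Phi_L=n\rho^Le_ae_a^T$ for some $a$, and $y_L=i$ with probability at least $1-\varepsilon$. On that event the weights $p_a(i)$ cancel in the definition of $\delta_L(p)$. Therefore
$$\delta_L\ge(1-\varepsilon)\,n\rho^L,\qquad 2\le L\le\bar L.\tag{7}$$
Taking $\varepsilon=0$ and using (5) proves (i).

For (ii), take $\bar L=K(n,\rho)-1\ge2$, so that $n\rho^{\bar L}\ge1$. With $\varepsilon=0$, (7) gives $\delta_L\ge1$ for $2\le L\le\bar L$, and (6) gives $\delta_1^2\ge\delta_2\ge1$. Thus $k^*=K(n,\rho)$ by Corollary 1. In the non-integer case $n\rho^{\bar L}>1$, so a small $\varepsilon>0$ also works, and it makes the chain irreducible. $\square$

## 3. Three-Dimensional Max-Product Systems with Markovian Jumps

By Corollary 1, computing $\delta_1,\delta_2,\dots$ eventually settles stability whenever $\rho\ne1$. In this section we show that no method settles it for all systems.

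### 3.1 Counter Machines and Signed Measures

It is convenient to run the machine of (F1) backwards, so that it generates $\mathcal H$.

**Lemma 1.** *There is a two-counter machine with distinct vertices $s_{\rm in}$ and $s_{\rm out}$ such that:*

*(i) every path from $s_{\rm in}$ to $s_{\rm out}$ begins with the instructions $\mathrm{zero}_1,\mathrm{zero}_2$;*

*(ii) a run from $s_{\rm in}$ with counters $(0,0)$ can reach $s_{\rm out}$ with counters $v$ if and only if $v=(m,0)$ with $m\in\mathcal H$.*

*Proof:* In the machine of (F1), add loops $\mathrm{dec}_1$ and $\mathrm{dec}_2$ at the halting vertex. Add three new vertices and the edges
$$s_{\rm out}\xrightarrow{\mathrm{zero}_2}\text{start},\qquad \text{halt}\xrightarrow{\mathrm{zero}_2}s'\xrightarrow{\mathrm{zero}_1}s_{\rm in}.$$
Then $(s_{\rm in},(0,0))$ is reachable from $(s_{\rm out},v)$ exactly when $v\in\mathcal H\times\{0\}$. Now reverse all edges and exchange $\mathrm{inc}_j$ with $\mathrm{dec}_j$. This reverses the runs and gives both properties. $\square$

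The system will apply only the following four *operations* to a vector $w\in\mathbb N^2$:
$$U_j(w)=w+e_j,\qquad D_j(w)=(w-e_j)\vee0,\qquad j=1,2.$$
The same symbols denote the induced linear maps on signed measures. Put
$$Z_j=D_jU_j-U_jD_j,\qquad \theta(U_j)=\tfrac1{16},\qquad\theta(D_j)=\tfrac14.$$
Let $[w]$ be the unit mass at $w$. Define signed measures $\eta_v$, a probability measure $\pi$ and functions $g_m$ by
$$\eta_v=[v]-[v+e_1]-[v+e_2]+[v+e_1+e_2],$$
$$\pi(w)=\tfrac9{16}\,4^{-w_1-w_2},\qquad g_m(w)=\max(w_1-m,\,w_2).$$

The next lemma shows that $U_j$, $D_j$ and $Z_j$ act on the measures $\eta_v$ exactly as $\mathrm{inc}_j$, $\mathrm{dec}_j$ and $\mathrm{zero}_j$ act on $v$. A non-executable instruction produces the zero measure.

**Lemma 2.**

*(i) We have $U_j\eta_v=\eta_{v+e_j}$. If $v_j>0$, then $D_j\eta_v=\eta_{v-e_j}$ and $Z_j\eta_v=0$. If $v_j=0$, then $D_j\eta_v=0$ and $Z_j\eta_v=\eta_v$.*

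*(ii) $Z_2Z_1\pi=\frac9{16}\eta_{(0,0)}$.*

*(iii) $\sum_O\theta(O)\,O\pi=\frac58\pi$, where the sum is over the four operations.*

*(iv) For $l,m\in\mathbb N$ and $\varphi:\mathbb N\to\mathbb R$, the integral $\int\varphi(g_m)\,d\eta_{(l,0)}$ equals $\varphi(0)-\varphi(1)$ if $l=m$, and $0$ otherwise.*

*Proof:* Both $\eta_v$ and $\pi$ are product measures, so (i)–(iii) can be checked one coordinate at a time.

In one coordinate, $DU=I$. The map $D$ sends $[a]-[a+1]$ to $[a-1]-[a]$ if $a>0$, and to $0$ if $a=0$. Since $Z=I-UD$, this proves (i).

Next, $Z[0]=[0]-[1]$ and $Z[a]=0$ for $a>0$, which proves (ii).

For (iii), let $\mu(a)=\frac344^{-a}$. The measure $\frac1{16}U\mu+\frac14D\mu$ has mass $\frac1{16}\mu(a-1)+\frac14\mu(a+1)=\frac5{16}\mu(a)$ at $a\ge1$. Its mass at $0$ is $\frac14(\mu(0)+\mu(1))=\frac5{16}\mu(0)$. Adding the contributions of the two coordinates gives (iii).

Finally, with $d=l-m$, the integral in (iv) is
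$$\varphi(d\vee0)-\varphi((d+1)\vee0)-\varphi(d\vee1)+\varphi((d+1)\vee1).$$
This vanishes for $d\ge1$ and for $d\le-1$, and equals $\varphi(0)-\varphi(1)$ for $d=0$. $\square$

### 3.2 The Markov Chain

We turn the machine of Lemma 1 into a graph whose edges carry an operation and a sign. An $\mathrm{inc}_j$ edge becomes $(U_j,+)$, and a $\mathrm{dec}_j$ edge becomes $(D_j,+)$. Each $\mathrm{zero}_j$ edge from $s$ to $s'$ is replaced by two branches, each through its own new vertex:
$$s\xrightarrow{(U_j,+)}\bullet\xrightarrow{(D_j,+)}s',\qquad s\xrightarrow{(D_j,+)}\bullet\xrightarrow{(U_j,-)}s'.\tag{8}$$
Add one or more isolated vertices, so that the size of the vertex set $S$ is a power of two. Let $h(s,O,s')\in\{-1,0,1\}$ be the sign of the edge from $s$ to $s'$ with operation $O$, or $0$ if there is no such edge.

The chain has *loading modes* $\mathsf L_1,\mathsf L_2$, a *start mode* $\mathsf G$, *reset modes* $\mathsf R_0,\mathsf R_1$, and *working modes* $(O,s,\sigma)$. Here $O$ is an operation, $s\in S$ and $\sigma=\pm1$. The *control* of $(O,s,\sigma)$ is $(s,\sigma)$, and the control of $\mathsf G$ is $(s_{\rm in},1)$. The transitions are as follows.

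- From $\mathsf R_0$, $\mathsf R_1$ or $\mathsf L_1$, move to $\mathsf L_1,\mathsf L_2,\mathsf G$ with probabilities $\frac14,\frac3{16},\frac9{16}$. Call this distribution $\iota$.
- From $\mathsf L_2$, move to $\mathsf L_2,\mathsf G$ with probabilities $\frac14,\frac34$.
- From a mode with control $(s,\sigma)$, move to $(O,s',\sigma')$ with probability
$$\frac{\theta(O)}{|S|}\cdot\frac{1+\sigma\sigma'h(s,O,s')}2.\tag{9}$$
For each $O$, these probabilities sum to $\theta(O)$. With the remaining probability $\frac38$, move to $\mathsf R_1$ if $(s,\sigma)=(s_{\rm out},1)$, and to $\mathsf R_0$ otherwise.

All transition probabilities are dyadic rationals. Every mode leads to $\mathsf G$. From $\mathsf G$ the chain can enter a working mode with an isolated vertex, and from there any working mode. It can therefore reach both reset modes and both loading modes. Hence the chain is irreducible, and the loop at $\mathsf L_1$ makes it aperiodic.

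Start the chain with distribution $\iota$, and cut its trajectory after each reset mode. The pieces, called *cycles*, are independent and identically distributed. In each cycle, start a vector $w$ at $(0,0)$. Let $\mathsf L_j$ apply $U_j$ to it, let $\mathsf G$ leave it unchanged, and let $(O,s,\sigma)$ apply $O$. Denote by $W$ its value when the reset mode is reached, and by $\mathcal R$ the event that this mode is $\mathsf R_1$.

**Lemma 3.** *There are numbers $b_l\ge0$, $l\in\mathbb N$, with $b_l>0$ if and only if $l\in\mathcal H$, such that every $\pi$-integrable function $f$ satisfies*
$$E[f(W)1_{\mathcal R}]=\frac5{16|S|}\int f\,d\pi+\sum_{l=0}^\infty b_l\int f\,d\eta_{(l,0)}.\tag{10}$$
*In particular, if $\varphi(g_m)$ is $\pi$-integrable with mean zero, then*
$$E[\varphi(g_m(W))1_{\mathcal R}]=-b_m\big(\varphi(1)-\varphi(0)\big).\tag{11}$$

*Proof:* A cycle has $w_1$ visits to $\mathsf L_1$ and $w_2$ visits to $\mathsf L_2$ with probability $\frac9{16}4^{-w_1-w_2}$. Thus, at $\mathsf G$, the vector $w$ has law $\pi$ and is independent of the subsequent modes.

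Consider the sequences $\omega=(O_1,s_1,\dots,O_J,s_J)$ with $J\ge1$ and $s_J=s_{\rm out}$. With $s_0=s_{\rm in}$, put
$$q(\omega)=\frac3{16}\prod_{a=1}^J\frac{\theta(O_a)}{|S|},\qquad h(\omega)=\prod_{a=1}^Jh(s_{a-1},O_a,s_a),\qquad O_\omega=O_J\cdots O_1.$$
The intermediate signs can be summed out of a product of terms (9) by the identity
$$\sum_{\sigma'=\pm1}\frac{1+\sigma\sigma'h_1}2\cdot\frac{1+\sigma'\sigma''h_2}2=\frac{1+\sigma\sigma''h_1h_2}2.$$
Hence the probability that the working modes follow $\omega$ and are followed by $\mathsf R_1$ is $q(\omega)(1+h(\omega))$. Also, by Lemma 2(iii),
$$\sum_\omega q(\omega)\,O_\omega\pi=\frac3{16|S|}\sum_{J\ge1}\Big(\frac58\Big)^J\pi=\frac5{16|S|}\,\pi.\tag{12}$$
It follows that
$$E[f(W)1_{\mathcal R}]=\frac5{16|S|}\int f\,d\pi+\sum_\omega q(\omega)h(\omega)\int f\,d(O_\omega\pi).$$
Since $|h(\omega)|\le1$, integrating $|f|$ against (12) shows that the last series converges absolutely. Its terms may therefore be regrouped.

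We have $h(\omega)\ne0$ only if $\omega$ is a path from $s_{\rm in}$ to $s_{\rm out}$ in the signed graph. Such a path is determined uniquely by a path $\gamma$ of the machine and a choice of a branch of (8) at each zero test of $\gamma$. Both branches use one $U_j$ and one $D_j$. So $q(\omega)$ has the same value $q_\gamma>0$ for all these choices.

The sum of $h(\omega)O_\omega$ over the choices is the composition along $\gamma$ of $U_j$, $D_j$ and $Z_j$, taken in place of $\mathrm{inc}_j$, $\mathrm{dec}_j$ and $\mathrm{zero}_j$. Apply this composition to $\pi$. By Lemmas 1(i) and 2(ii), the first two instructions produce $\frac9{16}\eta_{(0,0)}$. By Lemma 2(i), the final result is $\frac9{16}\eta_v$ if $\gamma$ is a run from $(0,0)$ to $v$, and is $0$ if $\gamma$ is not a run from $(0,0)$.

Define $b_l=\frac9{16}\sum_\gamma q_\gamma$, where the sum is over the runs from $(s_{\rm in},(0,0))$ to $(s_{\rm out},(l,0))$. This is finite by (12). Lemma 1(ii) now gives (10), and shows that $b_l>0$ exactly when $l\in\mathcal H$. Equation (11) follows from Lemma 2(iv). $\square$

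### 3.3 Mean Norm Exponential Stability

For $a\in\mathbb N$, independence of the coordinates under $\pi$ gives
$$\pi(g_m>a)=(1+4^{-m})\,4^{-a-1}-4^{-m}\,16^{-a-1}.$$
Therefore the following two means are explicit rational numbers:
$$\alpha_m=\int2^{g_m}d\pi=1+\sum_{a\ge0}2^a\pi(g_m>a)=\frac32+\frac37\,4^{-m},$$
$$\beta_m=\int g_m\,d\pi=\sum_{a\ge0}\pi(g_m>a)=\frac13+\frac4{15}\,4^{-m}.$$

**Proposition 3.** *There is a computable sequence of rational three-dimensional systems (1), indexed by $m\in\mathbb N$, such that*
$$\rho<1\ \text{ if }m\in\mathcal H,\qquad \rho=1\ \text{ if }m\notin\mathcal H.$$
*All these systems have the same irreducible aperiodic Markov chain, and only one of their matrices depends on $m$.*

*Proof:* Use the chain of Section 3.2. A mode that applies the operation $O$ receives the matrix $A_O$, where $A_{U_1}=\mathrm{diag}(1,2,1)$, $A_{U_2}=\mathrm{diag}(1,1,2)$ and
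$$A_{D_1}=\begin{bmatrix}1&0&0\\1&\frac12&0\\0&0&1\end{bmatrix},\qquad A_{D_2}=\begin{bmatrix}1&0&0\\0&1&0\\1&0&\frac12\end{bmatrix}.$$
The remaining matrices are
$$A(\mathsf G)=I,\qquad A(\mathsf R_0)=\mathbf 1\,[\,1\ \ 0\ \ 0\,],\qquad A(\mathsf R_1)=\alpha_m^{-1}\,\mathbf 1\,[\,0\ \ 2^{-m}\ \ 1\,].$$

Take $x_0=\mathbf 1$ and $y_0\sim\iota$. If a cycle starts at the state $\lambda\mathbf 1$, then its states have the form $\lambda(1,2^{w_1},2^{w_2})^T$, with $w$ evolving as in Section 3.2. The next cycle starts at $\lambda\Gamma\mathbf 1$, where
$$\Gamma=1+\big(2^{g_m(W)}/\alpha_m-1\big)1_{\mathcal R}.$$
Applying (11) with $\varphi(a)=2^a/\alpha_m-1$ gives
$$E\Gamma=1-b_m/\alpha_m.\tag{13}$$

*Claim:* If $\tau$ is the length of the first cycle, then $C=E\sum_{k=0}^{\tau-1}\|x_k\|$ is finite.

To prove the claim, let $J_0$ be the number of loading steps. The states $x_0,\dots,x_{J_0}$ contribute at most $E\,2^{J_0+1}=2(3/2)^2$. The remaining states are those reached after $\mathsf G$ and $j$ working steps, for $j\ge0$. Summing (9) over $s',\sigma'$ and using Lemma 2(iii), the $j$-th of them contributes $(5/8)^j\int2^{\max(w_1,w_2)}d\pi=(5/8)^j\alpha_0$. These terms are summable, which proves the claim.

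By independence, cycle number $j\ge1$ contributes $C(E\Gamma)^{j-1}$ to $\sum_kE\|x_k\|$. Since $C\ge1$, equation (13) shows that
$$\sum_kE\|x_k\|<\infty\iff m\in\mathcal H.$$
Time $k$ belongs to one of the first $k+1$ cycles, and $E\Gamma\le1$. Hence $E\|x_k\|\le C(k+1)$ for every $m$.

It remains to pass to arbitrary initial modes. Clearly $E\|x_k\|\le u_k$. Conversely, each mode $i$ is reached at some time $k_i$ along a fixed mode sequence of positive probability. Along that sequence, all entries of $x_{k_i}$ are positive. Monotonicity and the Markov property give a constant $\kappa_i>0$ such that
$$E\|x_{k+k_i}\|\ge\kappa_i\,E_i\|\Phi_k\|\quad\text{for all }k.$$
Thus $u_k=O(k)$, so $\rho\le1$. Moreover, $\sum_ku_k<\infty$, or equivalently $\rho<1$, holds exactly when $m\in\mathcal H$. $\square$

**Corollary 2.** *For each $n\ge3$, mean norm exponential stability of rational systems (1) of dimension $n$ is $\Sigma_1$-complete, and hence undecidable. No total computable function of the system data bounds $k^*$ for all stable systems of that dimension.*

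*Proof:* The numbers $u_k$ are computable rationals, and stability means that $u_k<1$ for some $k$. So the stable systems are recursively enumerable. Hardness follows from Proposition 3, after padding with zero rows and columns.

For fixed $k$, the existence of a family $p$ with $\delta_k(p)<1$ is decidable by (F2). A computable bound on $k^*$ would therefore decide stability. $\square$

## 4. Max-Plus Systems with Markovian Jumps

### 4.1 The Sign of the Lyapunov Exponent

For system (2) and $t>1$, let $\rho(t)$ be the rate of the Max-Product system with matrices $t^{B(y)}$. Kordonis et al. (2017, Proposition 5) bound $\ell$ using the base $t=e$. The condition becomes necessary as well when the base may vary. This follows from the small-moment argument for jump linear systems (Fang et al., 1995), which we include for completeness.

**Lemma 4.** *We have $\ell<0$ if and only if $\rho(t)<1$ for some $t>1$.*

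*Proof:* Suppose $\rho(t)<1$, and choose $a<0$ with $\rho(t)<t^a$. The probabilities $P_i(\max\Psi_k\ge ak)\le t^{-ak}u_k$ are summable. By the Borel–Cantelli lemma, $\ell\le a$.

Conversely, choose a real $a\in(\ell,0)$ and put $X_k=(\max\Psi_k)\vee ak$. The variables $X_k/k$ are uniformly bounded and converge almost surely to $a$. Hence there is a $k$ with $E_iX_k<0$ for all $i$. Each function $t\mapsto E_it^{X_k}$ equals $1$ at $t=1$ and has a negative derivative there. For $t>1$ close to $1$, this gives $u_k\le\max_iE_it^{X_k}<1$. $\square$

Subtracting $T$ from all entries reduces $\ell$ by $T$. Thus $\ell<T$ holds exactly when the matrices $t^{B(y)-T}$ pass the $k$-step test for some $t>1$ and some $k$. This search, too, cannot be replaced by a terminating test.

**Proposition 4.** *There is a computable sequence of rational three-dimensional systems (2), indexed by $m\in\mathbb N$, such that*
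$$\ell<0\ \text{ if }m\in\mathcal H,\qquad\ell=0\ \text{ if }m\notin\mathcal H.$$
*They have the same irreducible aperiodic Markov chain, and only one of their matrices depends on $m$. In particular, both $\ell<0$ and $\ell=0$ are undecidable in dimension three.*

*Proof:* Use the chain of Section 3.2. For $y\ne\mathsf R_1$, let $B(y)=\log_2A(y)$ entrywise, with $A(y)$ as in Proposition 3. Let all three rows of $B(\mathsf R_1)$ be
$$[\,-\infty\quad -m-\beta_m\quad -\beta_m\,].$$
Start from $x_0=0$ and $y_0\sim\iota$. A cycle beginning at $\lambda\mathbf 1$ leads to $(\lambda+\Delta)\mathbf 1$, where $\Delta=(g_m(W)-\beta_m)1_{\mathcal R}$. By Lemma 3, $\Delta$ is integrable and $E\Delta=-b_m$. Also $E\tau<\infty$, since the numbers of loading and working steps have geometric tails. The strong law of large numbers, applied at the starting times of the cycles, gives $\ell=-b_m/E\tau$. $\square$

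### 4.2 Independent Switching

The memory of the Markov chain can be moved into the state, at the cost of a larger dimension.

**Corollary 3.** *There is a dimension $n_0$ in which both $\rho<1$ for (1) and $\ell<0$ for (2) are undecidable for pairs of rational matrices selected by independent tosses of a fair coin.*

*Proof:* The transition probabilities of Section 3.2 are multiples of $2^{-d}$ for some fixed $d\ge1$. Choose a map $F$ such that $F(i,z)=j$ for exactly $2^dc_{ij}$ words $z\in\{0,1\}^d$. Let $Q$ be the set of pairs $(i,z)$, where $i$ is a mode and $z$ is a binary word of length less than $d$.

For $b\in\{0,1\}$, define a matrix $\hat A(b)$ with $3\times3$ blocks indexed by $Q$. Its block column $(i,z)$ has a single nonzero block:

- if $|z|<d-1$, the block is $I$, in block row $(i,zb)$;
- if $|z|=d-1$, the block is $A(i)$, in block row $(F(i,zb),\emptyset)$.

Let $\hat\Phi_{dk}$ be the product generated by $dk$ coin tosses. Its block column $(i,z)$ again has a single nonzero block, namely $A(y_{k-1})\boxtimes\dots\boxtimes A(y_0)$ with $y_0=i$. Here the modes are those of the original chain, generated from fair bits through $F$ and conditioned on the first $|z|$ bits being $z$. The conditioning event has probability at least $2^{-d}$, and is trivial for $z=\emptyset$. Hence
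$$u_k\le E\|\hat\Phi_{dk}\|\le2^d|Q|\,u_k.$$
Maximizing over the outcome of the first toss multiplies this expectation by a factor between $1$ and $2$. So the new rate is $\rho^{1/d}$.

The same construction applies to the Max-Plus matrices. Each of the finitely many block columns then has exponent $\ell/d$ almost surely, and so does their maximum. Propositions 3 and 4 give the result with $n_0=3|Q|$. $\square$

## 5. Two-Dimensional Systems

The matrices of Proposition 3 have the form
$$A(y)=a(y)\,t^{B(y)},\qquad a(y)\in\mathbb Q_{>0},\quad B(y)\in(\mathbb Z\cup\{-\infty\})^{n\times n},\tag{14}$$
with $t=2$. We now show that three is the smallest undecidable dimension for this class, and for rational Max-Plus systems. The proof adapts the polynomial equations used for probabilistic pushdown systems (Esparza et al., 2006; Etessami and Yannakakis, 2009).

**Proposition 5.** *Let $n=2$, and let the transition probabilities be rational.*

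*(i) Mean norm exponential stability is decidable for systems (1) given in the form (14) with rational $t>1$.*

*(ii) For a rational system (2) with an irreducible chain and a rational number $T$, it is decidable whether $\ell<T$.*

*Proof:* Consider (14), with $t>1$ as a parameter. Put $\xi_k=\Psi_k\boxplus0$, so that
$$\|\Phi_k\|=a(y_0)\cdots a(y_{k-1})\,t^{\max\xi_k}.$$
Give each mode sequence $(y_0,\dots,y_{k-1})$, $k\ge1$, the weight $c_{y_0y_1}\cdots c_{y_{k-2}y_{k-1}}\|\Phi_k\|$. Call the sequence *live* if its weight is positive; this does not depend on $t$. The total weight is
$$G(t)=\sum_i\sum_{k\ge1}E_i\|\Phi_k\|,$$
so stability is equivalent to $G(t)<\infty$. If all matrices vanish, the system is stable. Otherwise live sequences exist, which we assume from now on.

Along a live sequence, describe $\xi$, up to an additive constant, by the index $j$ of its largest coordinate and the gap $d\in\mathbb N\cup\{\infty\}$ to the other coordinate $j'$. In a tie, take $j=1$. If $B=B(y)$ is applied, coordinate $r$ becomes
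$$\max\xi+\big(B_{rj}\vee(B_{rj'}-d)\big).$$
Let $d_0$ be an integer exceeding twice the largest absolute value of a finite entry of the matrices $B(y)$. For finite $d>d_0$ there are three cases, determined by $y$ and $j$.

1. *Both entries of column $j$ are finite.* The increment of $\max\xi$, the new index and the new gap do not depend on $d$.
2. *Only $B_{rj}$ is finite in column $j$.* The increment is $B_{rj}$ and the new index is $r$. The new gap is $d+B_{rj}-B_{r'j'}$, possibly infinite, where $r'\ne r$.
3. *Column $j$ has no finite entry.* If the sequence stays live, the increment is a constant minus $d$. The new index and gap do not depend on $d$.

A pushdown automaton can follow these updates while reading the modes. Its finite control stores the previous mode, the index $j$, and whether $d=\infty$. Its stack stores a finite $d$ in unary. It finds $d$, or learns that $d>d_0$, by popping and restoring at most $d_0+1$ symbols. The cases $d\le d_0$ and $d=\infty$ are handled by a finite table. In the other cases it either changes the stack height by a constant, or empties the stack and pushes a constant number of symbols. After processing any mode it may clear the stack and accept. In this way each live sequence has exactly one accepting computation, and other sequences have none.

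We assign weights to the moves. One move in each update carries the transition probability (omitted for the first mode), the factor $a(y)$, and $t$ raised to the constant part of the increment. In case 3, each pop that removes a unit of $d$ while emptying the stack has weight $t^{-1}$. All other moves have weight $1$. Each move then has a weight $ct^z$, with $c\in\mathbb Q_{>0}$ and $z\in\mathbb Z$. The product of the weights along an accepting computation is the weight of its mode sequence.

The standard conversion of a pushdown automaton into a context-free grammar (Hopcroft and Ullman, 1979, Section 5.3) puts derivation trees in bijection with accepting computations. Each production other than the initial ones corresponds to a move and inherits its weight. The initial productions have weight $1$. Delete the nonterminals that occur in no complete derivation, together with the productions that involve them.

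Let $X_1,\dots,X_N\in(0,\infty]$ be the total weights of the finite derivation trees rooted at the remaining nonterminals. The value at the start symbol is $G(t)$. Every remaining nonterminal occurs in a complete derivation of positive weight. Hence $G(t)<\infty$ if and only if all the $X_a$ are finite.

Splitting trees at the root defines an explicit polynomial map $\mathcal P_t:\mathbb R_+^N\to\mathbb R_+^N$. Its coefficients are Laurent polynomials in $t$ with nonnegative rational coefficients. Its iterates at $0$ give the total weights of the trees of bounded height, so they increase to $X$. If $X$ is finite, then $\mathcal P_t(X)=X$. Conversely, any $z\in\mathbb R_+^N$ with $\mathcal P_t(z)\le z$ bounds all the iterates. Consequently,
$$\rho<1\iff\exists z\in\mathbb R_+^N:\ \mathcal P_t(z)\le z.\tag{15}$$
Part (i) follows from (F2).

For (ii), subtract $T$ from the entries and multiply them by a common denominator. The question becomes whether $\ell<0$ for a system with integer finite entries. Take $a(y)=1$. By Lemma 4 and (15), the answer is positive exactly when
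$$\exists t>1\ \exists z\in\mathbb R_+^N:\ \mathcal P_t(z)\le z.$$
This sentence is decidable by (F2). $\square$

**Remark 2.** Proposition 5(i) does not cover arbitrary rational $2\times2$ Max-Product matrices. If the entries involve multiplicatively independent numbers, the gap need not lie in a lattice. We leave that case open.

## 6. Numerical Example

We illustrate the bounds on the three-machine production system of Kordonis et al. (2017). Its free dynamics has
$$B(1)=\begin{bmatrix}1&-\infty&-\infty\\2&2&-\infty\\4&4&1\end{bmatrix},\quad B(2)=\begin{bmatrix}1&4&-\infty\\-\infty&2&-\infty\\2&5&1\end{bmatrix},\quad c=\begin{bmatrix}0.8&0.2\\0.2&0.8\end{bmatrix}.$$
That paper gives a one-step certificate for the period $T=2.5$.

Here the rate can be found by hand. Start from $x_0=0$ and let $d=x^1-x^2$. Mode 1 sends $d$ to $\min(d,0)-1$ and increases $x^2$ by $2+(d\vee0)$. Mode 2 sends $d$ to $(d-1)\vee2$ and increases $x^2$ by $2$. By induction, $d\le2$ and $x^3\le x^2+4$. Hence $x_k^2=2k+2\nu_k$ and $\max x_k=x^2_k+O(1)$, where $\nu_k$ counts the transitions $2\to1$ among $y_0,\dots,y_{k-1}$.

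It follows that $\ell=2.2$. Also, $\rho(t)$ is $t^2$ times the spectral radius of the matrix obtained from $c$ by multiplying $c_{21}$ by $t^2$. That is,
$$\rho(t)=t^2(0.8+0.2t),\qquad\ln\rho(e)\approx2.2954.$$

For the matrices $e^{B(y)-T}$, Corollary 1 guarantees a certificate within $11$ steps for $T=2.4$, and within $239$ steps for $T=2.3$. For $2.2<T\le\ln\rho(e)$, no number of steps works with the base $e$, but Lemma 4 provides a certificate with a smaller base.

## 7. Conclusion

The many-step Lyapunov criterion for Max-Product systems with Markovian jumps was sharpened to the estimate $\rho^k\le\delta_k\le n\rho^k$. For $n^{-1/2}\le\rho<1$, the worst-case number of steps is exactly $\lfloor\ln n/|\ln\rho|\rfloor+1$. For rational systems, from dimension three on, the number of steps has no computable bound and stability is undecidable.

For rational Max-Plus systems with an irreducible chain, deciding whether the Lyapunov exponent lies below a rational threshold is possible in dimension two and impossible in dimension three. The number of modes in the reduction and the dimension $n_0$ of Corollary 3 are fixed, but were not optimized. The smallest undecidable dimension under independent switching is not determined here.
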